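# Near-Diameter Consensus on Every Connected Undirected Network by Joint Design of Weights and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra memory taps are known to accelerate consensus on special networks such as stars. This paper shows that suitable edge weights give every connected undirected network a spectrum that memory can exploit. We consider time-invariant protocols with node memory and state deviation memory, in which all agents use the same real parameters. The weights are positive, symmetric, and chosen with knowledge of the graph. For a network with $N$ nodes and diameter $D$, we prove three results on the time constant of convergence.

(i) An explicit design attains $D(\log N)^{O(\log\log N)}$ with $O(\log N\log\log N)$ taps. For each $\delta>0$, it attains $O_\delta(DN^\delta)$ with a number of taps that depends only on $\delta$.

(ii) Every choice of weights and memory has time constant $\Omega(D/\log N)$. The optimum on every network is therefore its diameter, up to a factor $N^{o(1)}$.

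(iii) On complete binary trees the optimum is $(\log N)^{\Theta(\log\log N)}$, so the overhead in (i) cannot be made polylogarithmic.

## I. Introduction

Average consensus is a building block of distributed estimation, optimization and control. Each agent repeatedly compares its state with those of its neighbours until all states approach the initial average. Since information travels one edge per step, the diameter $D$ is the natural target for the convergence time. Standard protocols miss this target by a power of the number of agents $N$ when the network has a narrow bottleneck.

One way to accelerate consensus is to design the edge weights. Xiao and Boyd [1] optimized them for the memoryless iteration, and Ghadimi et al. [2] for an iteration with one memory tap. Roch [3] and Olesker-Taylor and Zanetti [4] showed that no symmetric weighting removes a vertex bottleneck from the spectral gap. Apers and Sarlette [5] proposed to choose weights that cluster the eigenvalues for a second-order polynomial filter. They treated this nonconvex problem numerically, and asked how the diameter bounds the best rate under optimized weights.

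Another way is to use memory. Oreshkin et al. [6] analyzed a short node memory, and Olshevsky [7] obtained a convergence time linear in $N$ on every graph. Sarlette [8], Yi et al. [9] and Dai et al. [10] proved that one tap is optimal when only an interval containing the spectrum is known. Gaps inside the spectrum allow faster methods [11], [12]. In particular, Dai et al. [10] gave a two-tap scheme for stars whose time constant is $N^{1/3}$, compared with $N^{1/2}$ for one tap.

Times close to the diameter have been obtained in richer models. Time-varying matrices give exact consensus in twice the radius [13]. Jung et al. [14] used a nonreversible chain on an enlarged graph, in which agents hold different numbers of states.

These results leave two questions about the protocol of [10], which has one fixed symmetric Laplacian, scalar messages and identical agents. Is the acceleration on stars exceptional, or can weight design produce it on any network? What is the best rate when weights and memory are optimized together? We answer them as follows.

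(i) Every connected graph has weights that confine its nonzero Laplacian eigenvalues to one interval with endpoint ratio $O(D^2)$ and $O(\log\log N)$ intervals with endpoint ratio $6$. An explicit protocol for this spectrum has time constant $D(\log N)^{O(\log\log N)}$ (Theorems 1 and 2). With one tap, every tree needs at least $\sqrt{N/6}$, whatever its weights.

(ii) The time constant is at least $2(D-1)/\ln(89N)$ for all weights and all memory lengths (Theorem 3). This does not follow from the speed of information alone, since the time constant is asymptotic and periodic gains can make the asymptotic rate zero.

(iii) Every sufficiently large tree of maximum degree three has time constant at least $(\ln N)^{\frac15\ln\ln N}$ (Theorem 4). Thus the exponent in (i) has the correct order.

Section II states the problem. Section III constructs the weights and the protocol. Section IV proves the lower bounds. Section V gives an example, and Section VI concludes.

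## II. Problem Statement

### A. Graph Theory

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$. Distances count edges. A *weighting* assigns $a_{ij}=a_{ji}>0$ to each edge, and $a_{ij}=0$ to all other pairs. Put $d_i=\sum_ja_{ij}$ and $L=\operatorname{diag}(d_i)-[a_{ij}]$. The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. We write $\mathbf 1_S$ for the indicator vector of a set $S$.

Every tree has a *centroid*, a node whose removal leaves components containing at most half of the nodes each. We use the min-max principle and the following standard facts.

**Lemma 1** [15].

(i) The largest eigenvalue of a weighted Laplacian lies between $\max_id_i$ and $2\max_id_i$.

(ii) (Weyl) Adding a positive semidefinite matrix $H$ to a symmetric matrix raises each ordered eigenvalue by an amount in $[0,\|H\|]$.

(iii) (Cauchy) If one row and the corresponding column of a symmetric matrix are deleted, the new eigenvalues interlace the old ones.

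### B. Problem Statement

The $M$-tap protocol of [10] is

$$
x(k+1)=x(k)+\sum_{m=0}^M(\theta_mI-\varepsilon_mL)\,x(k-m),\qquad \sum_{m=0}^M\theta_m=0, \tag{1}
$$

with $x(-M)=\dots=x(0)$. The $\theta_m$ weight the node memory, and the $\varepsilon_m$ weight the state deviation memory. We allow arbitrary real parameters. Remark 3 treats the restriction $\varepsilon_m\ge0$.

The mode with eigenvalue $\lambda$ has characteristic polynomial

$$
p(z,\lambda)=z^{M+1}-z^M+\sum_{m=0}^M(\varepsilon_m\lambda-\theta_m)z^{M-m}=A(z)+\lambda B(z). \tag{2}
$$

Protocols correspond exactly to pairs of real polynomials such that $A$ is monic of degree $M+1$, $A(1)=0$, and $\deg B\le M$.

### C. Convergence Rate

**Definition 1.** The *convergence rate* $r$ is the largest modulus of a root of $p(z,\lambda_i)$ over $2\le i\le N$. The *time constant* is

$$
\tau=\frac{1+r}{1-r},
$$

with $\tau=\infty$ if $r\ge1$. Let $\tau_M^*(\mathcal G)$ be the infimum of $\tau$ over all weightings and all $M$-tap protocols, and let $\tau^*(\mathcal G)=\inf_M\tau_M^*(\mathcal G)$.

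The first lemma shows that $\tau$ and $M$ also control the transient.

**Lemma 2.** Let $\bar x$ be the initial average. If $\tau<\infty$, then

$$
\|x(k)-\bar x\mathbf 1\|_2\le(4\tau)^{M+1}(1+1/\tau)^{-k}\,\|x(0)-\bar x\mathbf 1\|_2 .
$$

*Proof.* The average is constant under (1). Fix a nonzero eigenvalue $\lambda$, and let $y_k$ solve its scalar recursion with $y_0=\dots=y_M=1$. Put $\tilde p(w)=w^{M+1}p(1/w,\lambda)$.

The product $\tilde p(w)\sum_ky_kw^k$ is a polynomial of degree at most $M$. Its coefficients are partial sums of those of $\tilde p$, so they have modulus at most $2^{M+1}$. On the circle $|w|=1+1/\tau\le2$, this polynomial is bounded by $4^{M+1}$, while $|\tilde p(w)|\ge(1-r|w|)^{M+1}=\tau^{-M-1}$. Cauchy's estimate and the orthogonality of the modes give the claim. ∎

The first inequality below is the bound of Arjevani et al. [11].

**Lemma 3.** Every $M$-tap protocol has $\tau^{M+1}\ge\lambda_N/\lambda_2$. On every tree, $\tau_M^*\ge(N/6)^{1/(M+1)}$.

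*Proof.* Suppose $r<1$. For $i\ge2$, the number $p(1,\lambda_i)=\lambda_iB(1)$ lies between $(1-r)^{M+1}$ and $(1+r)^{M+1}$. This proves the first claim.

Let $c$ be a centroid of a tree. Some union $S$ of the components left by removing $c$ has $N/4\le|S|\le N/2$. The test vector $\mathbf 1_S-(|S|/N)\mathbf 1$ gives $\lambda_2\le16d_c/(3N)\le6\lambda_N/N$. ∎

## III. Near-Optimal Weights and Memory Scheme on a Given Network

On a tree, no weighting makes $\lambda_N/\lambda_2$ small. We will instead leave most of the spectral range empty, on a logarithmic scale. The next lemma bounds the cost of an empty interval.

**Lemma 4.** Let $0<\alpha\le\alpha_1<\beta_1\le\dots\le\alpha_\nu<\beta_\nu\le\beta$, and put

$$
\Sigma=[\alpha,\beta]\setminus\bigcup_{i=1}^\nu(\alpha_i,\beta_i),\qquad g_i=\frac{\beta_i}{\alpha_i},\qquad W=\frac{\beta/\alpha}{g_1\cdots g_\nu}.
$$

Suppose $g_i\le G$ for all $i$. For every integer $q\ge1$, there are a protocol with $M\le2\nu q+1$ and a number $r\in(0,1)$ such that

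$$
\frac{1+r}{1-r}\le4\sqrt W\left(2^{21}q^2G^{1/(2q)}\right)^\nu \tag{3}
$$

and all roots of $p(z,\lambda)$, $\lambda\in\Sigma$, and of $p(z,0)/(z-1)$ have modulus at most $r$.

*Proof.* **Step 1: a factor for one gap.** For an integer $\ell\ge1$ and $R\ge(2\ell)^4$, put $c_j=(2j-1)^2$ and

$$
F(x)=\prod_{j=1}^\ell\frac{1+x/c_j}{1+c_jx/R},\qquad \Lambda=\prod_{j=1}^\ell\frac R{c_j^2}.
$$

The function $F$ increases from $1$ to $\Lambda$ on $[0,\infty)$. By substitution and the bound $\sum_j1/c_j<2$,

$$
F(x)F(R/x)=\Lambda,\qquad F(u)\le e^{2u},\qquad 1-2u\le F(-u)\le1\quad(0\le u\le\tfrac18). \tag{4}
$$

Let $X=\{1/8\}\cup\{4i^2:1\le i\le\ell\}$. At $u=4i^2$ we have $\prod_{j\ge1}(1-u/c_j)=\cos(\pi\sqrt u/2)=\pm1$. The factors with $j>\ell$ lie in $(0,1)$, and so do the denominator factors of $F(-u)$. Hence $|F(-u)|\ge1$ at these points. With (4), this gives

$$
|F(-u)|\ge\tfrac34,\qquad |F(-R/u)|\le\tfrac43\Lambda\qquad(u\in X). \tag{5}
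$$

The numerator of $F$ alternates in sign on the $\ell+1$ points of $-X$. The denominator alternates in sign on the points of $-R/X$. Both sets lie in $[-8R,-1/8]$.

**Step 2: the parameters.** Put $\ell_i=\min\{q,\lfloor(\log_2g_i)/26\rfloor\}$. If $\ell_i=0$, fill in that gap. This multiplies $\sqrt W$ by less than $2^{13}$ and lowers $\nu$ by one, so we may assume that all $\ell_i\ge1$.

When $R=(2\ell)^4$, the inequality $\prod_{j\le\ell}(2j-1)\ge(\ell/e)^\ell$ gives

$$
2^{12}R\Lambda\le2^{12}\,16^\ell(2e)^{4\ell}\le2^{26\ell}.
$$

We can therefore choose $R_i\ge(2\ell_i)^4$, with associated $F_i,\Lambda_i,X_i$, such that $2^{12}R_i\Lambda_i=g_i$. Since $g_i\ge(R_i/(2\ell_i)^4)^{\ell_i+1}$,

$$
R_i\le(2q)^4g_i^{1/(\ell_i+1)}\le2^{30}q^4G^{1/q}. \tag{6}
$$

Put $\Pi_0=1$, $\Pi_i=\Lambda_1\cdots\Lambda_i$ and $\xi_i=64\alpha_i/\Pi_{i-1}$. Then

$$
\beta_i=64\,\xi_iR_i\Pi_i,\qquad \xi_{i+1}\ge2^{12}\xi_iR_i. \tag{7}
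$$

Define

$$
Q(x)=x\prod_{i=1}^\nu F_i(x/\xi_i)=\frac{P(x)}{S(x)},
$$

where $S$ is the product of the denominators. Thus $P$ has degree $n=1+\sum_i\ell_i$ and positive leading coefficient, $\deg S=n-1$, $P(0)=0$ and $S(0)=1$.

**Step 3: real roots.** The intervals $Z_i=[\xi_i/8,\,8\xi_iR_i]$ are disjoint. For $u\in Z_i$, (7) shows that $\sum_{l>i}u/\xi_l$ and $\sum_{l<i}\xi_lR_l/u$ are both at most $1/8$. By (4),

$$
\tfrac34\Pi_{i-1}\le\prod_{l\ne i}F_l(-u/\xi_l)\le\tfrac43\Pi_{i-1}.
$$

Combining this with (5), we obtain

$$
|Q(-u)|>2\alpha_i\quad(u\in\xi_iX_i),\qquad |Q(-u)|<\beta_i/2\quad(u\in\xi_iR_i/X_i).
$$

Call a real number $y\ne0$ *admissible* if, for each $i$, either $|y|\le2\alpha_i$ or $|y|\ge\beta_i/2$. In the first case, $P+yS$ has the sign of $P$ on $-\xi_iX_i$. In the second, it has the sign of $yS$ on $-\xi_iR_i/X_i$. In both cases it has at least $\ell_i$ roots in $-Z_i$.

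So, for admissible $y$, the polynomial $P+yS$ has $n-1$ negative roots. Its remaining root is real, and its constant term shows that this root has the sign of $-y$.

**Step 4: the protocol.** Since $Q$ increases from $0$ to $\infty$ on $[0,\infty)$, we can define $0<s_0<s_1$ by $Q(s_0^2)=\alpha/2$ and $Q(s_1^2)=2\beta$. Put

$$
r=\frac{s_1-s_0}{s_1+s_0},\qquad s=s_1\frac{z-r}{z+r}, \tag{8}
$$

$$
p(z,\lambda)=\frac{(z+r)^{2n}\left[\left(1-\frac{\lambda}{2\beta}\right)P(s^2)+\left(\lambda-\frac\alpha2\right)S(s^2)\right]}{(2\beta-\alpha/2)\,S(s_1^2)}. \tag{9}
$$

This is a real polynomial in $z$, affine in $\lambda$. The point $z=\infty$ corresponds to $s=s_1$, so the coefficient of $z^{2n}$ is $1$ for every $\lambda$. The point $z=1$ corresponds to $s=s_0$, so $p(1,0)=0$. Thus (9) is a protocol with $M=2n-1\le2\nu q+1$.

For $\lambda\in\Sigma$, the number $y=(\lambda-\alpha/2)/(1-\lambda/(2\beta))$ lies in $[\lambda/2,2\lambda]$, so it is positive and admissible. All $2n$ roots in $s$ are then imaginary, and all roots in $z$ have modulus $r$. For $\lambda=0$, the number $y=-\alpha/2$ is admissible. There are $2n-2$ roots of modulus $r$, and $s=\pm s_0$ gives the roots $1$ and $r^2$.

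It remains to bound $(1+r)/(1-r)=s_1/s_0$. The case $\nu=0$ is immediate. Otherwise, $x\le Q(x)\le\Pi_\nu x$ for $x>0$ gives $s_0^2\le\xi_1/128$ and $s_1^2\ge128\,\xi_\nu R_\nu$. By (4) and (7), it follows that $Q(s_0^2)\le2s_0^2$ and $Q(s_1^2)\ge\Pi_\nu s_1^2/2$. Therefore

$$
\frac{s_1}{s_0}\le4\sqrt{\frac{\beta}{\alpha\Pi_\nu}}=4\sqrt W\prod_{i=1}^\nu2^6\sqrt{R_i},
$$

and (6) gives (3). ∎

We now show that every graph has a weighting to which Lemma 4 applies with few gaps and small $W$. Fix an integer $J\ge0$, put $h=D+1\le N$, and define

$$
\rho_j=(N/h)^{2^{j-J}},\qquad n_j=h\rho_j,\qquad t_j=\frac1{h(8N)^j}\qquad(0\le j\le J).
$$

Then $n_j=\rho_{j-1}n_{j-1}$ and $n_J=N$.

**Theorem 1.** Every connected graph with $N$ nodes and diameter $D$ has a weighting whose nonzero Laplacian eigenvalues lie in

$$
\Sigma_J=[t_0,\,5n_0]\ \cup\ \bigcup_{j=1}^J\Big(\big[\tfrac12t_j,\,3t_j\big]\cup\big[\tfrac12\rho_{j-1}t_j,\,3\rho_{j-1}t_j\big]\Big). \tag{10}
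$$

The proof splits a spanning tree into a star of smaller trees and recurses, so each level adds only the two eigenvalues of a star. The square-root recursion resembles that of van Emde Boas [16]. The base case uses the subtree-size weights of [4].

*Proof.* Take a breadth-first spanning tree. Each downward path in it has at most $h$ nodes. A *piece* is a connected set of nodes of this tree, rooted at its highest node. Within a piece, let $|v|$ be the number of descendants of $v$, including $v$.

Put $e_{ij}=\frac14\sum_{l=i}^{j-1}t_l$, so that $e_{ij}\le t_i/2$. We prove by induction on $j$ that the tree edges of any piece with $n\le n_j$ nodes can be weighted so that its nonzero eigenvalues lie in

$$
[t_0,\,4n_0+e_{0j}]\cup\bigcup_{i=1}^j\Big(\big[\tfrac12t_i,\,t_i+e_{ij}\big]\cup\big[\tfrac12\rho_{i-1}t_i,\,2\rho_{i-1}t_i+e_{ij}\big]\Big). \tag{11}
$$

**The base case.** Give the edge above $v$ the weight $|v|$. Weighted degrees are at most $2n_0$, so all eigenvalues are at most $4n_0$. If $o$ is the root, the Cauchy–Schwarz inequality along the paths to $o$ gives

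$$
\sum_u(x_u-x_o)^2\le h\sum_{v\ne o}|v|\,(x_v-x_{\mathrm{parent}(v)})^2 .
$$

Hence all nonzero eigenvalues are at least $1/h=t_0$.

**The splitting.** Let $j\ge1$. We may assume $n>n_{j-1}$, so that $\rho=\rho_{j-1}>1$. Call $v$ *heavy* if $|v|>n_{j-1}$. The heavy nodes form a connected set containing the root. Those without a heavy child have disjoint sets of descendants, so there are fewer than $n/n_{j-1}$ of them. In total there are fewer than $hn/n_{j-1}=n/\rho$ heavy nodes.

Enlarge the heavy set, one adjacent node at a time, to a piece $U_0$ with exactly $\lfloor n/\rho\rfloor$ nodes. Then

$$
|U_0|\le n_{j-1},\qquad \rho\le n/|U_0|\le2\rho. \tag{12}
$$

The other nodes form pieces $U_1,\dots,U_b$, with $b\ge1$. Each has at most $n_{j-1}$ nodes and is joined to $U_0$ by one edge. Weight the edges inside $U_0,\dots,U_b$ by induction, and give the edge joining $U_l$ to $U_0$ the weight $t_j|U_l|$.

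**The spectrum.** Write the Laplacian of the piece as $L'+L''$, where $L''$ contains the $b$ joining edges. The nonzero eigenvalues of $L'$ are at least $t_{j-1}/2$, and

$$
\|L''\|\le2Nt_j=t_{j-1}/4. \tag{13}
$$

The kernel $Z$ of $L'$ consists of the vectors with a constant value $y_l$ on each $U_l$. The compression $L''_Z$ of $L''$ to $Z$ acts by

$$
y_l\mapsto t_j(y_l-y_0)\quad(l\ge1),\qquad y_0\mapsto\frac{t_j}{|U_0|}\sum_{l\ge1}|U_l|(y_0-y_l).
$$

Its eigenvalues are $0$, $t_j$ with multiplicity $b-1$, and $t_jn/|U_0|$.

For $x=y+z$ with $y\in Z$ and $z\perp Z$, (13) gives $2z^TL''z\le z^TL'z$. Therefore

$$
y^TL''y+z^TL'z\le2x^TL''x+2z^TL''z+z^TL'z\le2x^T(L'+L'')x .
$$

The left side is the quadratic form of $L''_Z\oplus L'|_{Z^\perp}$, whose $b+1$ smallest eigenvalues are those of $L''_Z$. So the $b+1$ smallest eigenvalues of $L'+L''$ are at least half those of $L''_Z$. By the min-max principle they are at most those of $L''_Z$. By Lemma 1(ii), the other eigenvalues exceed the nonzero eigenvalues of $L'$ by amounts in $[0,t_{j-1}/4]$. Together with (12), this proves (11).

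Apply (11) to the whole spanning tree with $j=J$. Give every remaining edge of $\mathcal G$ the weight $t_J/(4N)$. This raises each eigenvalue by at most $t_J/2$, and (10) follows. ∎

**Theorem 2.** Let $\mathcal G$ be a connected undirected graph with $N$ nodes and diameter $D$. For all integers $J\ge0$ and $q\ge1$, there are a weighting and a protocol (1) with $M\le4Jq+1$ and

$$
\tau\le9(D+1)\,N^{2^{-J-1}}\left(2^{47}q^4N^{1/q}\right)^J. \tag{14}
$$

The control parameters depend only on $N,D,J,q$. In particular, the following hold uniformly over all such graphs.

(i) For $0<\delta\le1/2$, one can attain $\tau\le C_\delta DN^\delta$ with $M=O(\delta^{-1}\log^2(1/\delta))$, where $C_\delta$ depends only on $\delta$.

(ii) As $N\to\infty$, one can attain $\tau\le D(\log N)^{O(\log\log N)}$ with $M=O(\log N\log\log N)$.

*Proof.* The set $\Sigma_J$ has at most $2J$ gaps, each with endpoint ratio at most $3N$. The product of the endpoint ratios of its components satisfies

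$$
W\le5hn_0\cdot36^J\le5h^2N^{2^{-J}}36^J.
$$

Theorem 1 and Lemma 4 give (14), since $4\sqrt5<9$ and $6\cdot3\cdot2^{42}<2^{47}$.

For (i), take $J=\lceil\log_2(1/\delta)\rceil$ and $q=\lceil2J/\delta\rceil$. For (ii), take $J=\lceil\log_2\log_2N\rceil$ and $q=\lceil\log_2N\rceil$. ∎

**Remark 1.** The transient does not cancel the gain. By Lemma 2, the design in (ii) reaches relative error $\epsilon<1$ within $D(\log N)^{O(\log\log N)}\log(2/\epsilon)$ steps from any initial state. By Lemma 4, the memory modes associated with $\lambda_1=0$ are stable too, as required in [9].

**Remark 2.** By Lemma 3 applied to stars, a bound $C_\delta DN^\delta$ on all networks requires $M+1\ge1/\delta$. The memory in (i) is thus optimal up to a factor $O(\log^2(1/\delta))$.

**Remark 3.** The same time constants can be attained with all $\varepsilon_m\ge0$ if the bound on $M$ is dropped. In (9), the coefficient $B(z)$ of $\lambda$ corresponds to the admissible value $y=-2\beta$. Its roots are a simple root at $0$ and nonreal points, and $B(1)>0$. Hence $B(z)/z$ is positive on $[0,\infty)$. By Pólya's theorem [17, §2.24], multiplying such a polynomial by $(z+r)^K$ makes all its coefficients positive for large $K$. The protocol $(z+r)^Kp(z,\lambda)$ has the required signs and the same rate.

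## IV. The Limit of Every Memory Scheme and a Special Case

This section shows that Theorem 2 is nearly optimal on every graph, and then treats trees of maximum degree three.

Let $\hat{\mathbb C}$ be the Riemann sphere and $\mathbb D$ the unit disc. A domain $\Omega\subset\hat{\mathbb C}$ that omits at least three points is covered by $\mathbb D$. It inherits the hyperbolic metric $2|dw|/(1-|w|^2)$, whose distance we denote by $\operatorname{dist}_\Omega$.

**Lemma 5.**

(i) (Schwarz–Pick [18]) Holomorphic maps between such domains do not increase hyperbolic lengths.

(ii) (Harnack) A positive harmonic function $u$ on $\mathbb D$ satisfies $u(w)\le e^{\operatorname{dist}_{\mathbb D}(w,w')}u(w')$.

(iii) (Hempel [19]) The hyperbolic density of $\mathbb C\setminus\{0,1\}$ at $y$ is at least $1/\big(|y|(5+|\ln|y||)\big)$.

The next lemma follows the function-theoretic approach to gain margins and simultaneous stabilization [20], [21].

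**Lemma 6.** Let $K$ be a set of at least three distinct nonzero eigenvalues of $L$. Every protocol satisfies $\ln\tau\ge\operatorname{dist}_{\hat{\mathbb C}\setminus K}(0,\infty)$.

*Proof.* Suppose $r<r'<1$. The polynomials $A$ and $B$ have no common root in $|z|>r$, and $-A/B$ omits $K$ there. Hence $w\mapsto-A(r'/w)/B(r'/w)$ maps $\mathbb D$ into $\hat{\mathbb C}\setminus K$, sending $0$ to $\infty$ and $r'$ to $0$. Apply Lemma 5(i) and let $r'\downarrow r$. ∎

We next turn an asymptotic rate into a polynomial filter of any prescribed degree, with a constant independent of $M$ and $N$. Step 1 below adapts the gap-by-gap estimate of Christiansen, Simon and Zinchenko [22].

**Lemma 7.** Suppose a protocol has time constant $\tau<\infty$. For every $n\ge2$, there is a real polynomial $f$ of degree at most $n$ with $f(0)=1$ and

$$
\max_{i\ge2}|f(\lambda_i)|\le89\,e^{-2n/\tau}.
$$

*Proof.* Let $f$ minimize the left side, and let $E<1$ be the minimum. We may assume $E>0$ and $n>\tau$. The functions $\lambda,\dots,\lambda^n$ form a Haar system on $(0,\infty)$. Chebyshev's alternation theorem therefore gives nonzero eigenvalues $\zeta_0<\dots<\zeta_n$ at which $f$ takes the values $\pm E$ alternately.

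Put $\Omega=\hat{\mathbb C}\setminus\{\zeta_0,\dots,\zeta_n\}$ and $I_j=(\zeta_{j-1},\zeta_j)$ for $1\le j\le n$. Let $I_0$ be the remaining real arc, which contains $0$ and $\infty$.

**Step 1: a comparison.** Let $v\ge0$ be continuous and subharmonic on $\Omega\setminus\{0\}$, bounded outside each neighbourhood of $0$, and equal to $-\ln|z|+O(1)$ near $0$. Define $V(y)=\sum_{f(z)=Ey}v(z)$, counting multiplicities.

For $-1<y<1$, the equation $f=Ey$ has exactly one root in each of $I_1,\dots,I_n$, so $V(y)\le\sum_{j\ge1}\sup_{I_j}v$. In particular, all roots of $f$ are positive, and $f'(0)\ne0$.

Off $[-1,1]$, the function $V$ is subharmonic except for a singularity $-\ln|y-1/E|+O(1)$. It is bounded near $[-1,1]$ and continuous at points of $(-1,1)$. The Green function of $\hat{\mathbb C}\setminus[-1,1]$ with pole $1/E$ has the value $\operatorname{arcosh}(1/E)\le\ln(2/E)$ at $\infty$. The maximum principle gives

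$$
n\,v(\infty)=V(\infty)\le\ln\frac2E+\sum_{j=1}^n\sup_{I_j}v. \tag{15}
$$

**Step 2: the choice of $v$.** Complex conjugation is an isometry of $\Omega$, so the arcs $I_j$ are geodesics. The upper half-plane therefore lifts, by a map $z\mapsto w(z)$, onto an ideal polygon in $\mathbb D$ with sides $S_j=w(I_j)$. The reflection $\sigma_j$ in $S_j$ covers conjugation.

Normalize so that $w(0)=0$ and $S_0=(-1,1)$. Then $S_1,\dots,S_n$ cut off boundary arcs $C_1,\dots,C_n$ that tile a semicircle. Let $*$ be the index of a longest arc, and call the other indices in $\{1,\dots,n\}$ *short*. For short $j$ we have $|C_j|\le\pi/2$.

The region between $S_0$ and $S_*$ is a fundamental domain for the reflection group $H=\langle\sigma_0,\sigma_*\rangle$. It contains the polygon and the half-planes cut off by the short sides. Put $\gamma=\sigma_*\sigma_0$. The $H$-orbit of $0$ consists of the points $w_l=\gamma^l(0)$, $l\in\mathbb Z$. Define

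$$
g(w)=\sum_{l\in\mathbb Z}\ln\coth\big(\tfrac12\operatorname{dist}_{\mathbb D}(w,w_l)\big).
$$

This function is $H$-invariant. It is the lift of the Green function of $\mathbb D/\langle\gamma\rangle$, which is an annulus or a punctured disc.

Extend $w(\cdot)$ to $\Omega$ by $w(\bar z)=w(z)$, and set $v(z)=g(w(z))$. By invariance, $v$ is harmonic across $I_*$ and $I_0\setminus\{0\}$. For short $j$, all $w_l$ lie on the polygon's side of $S_j$, so $g\ge g\circ\sigma_j$ on that side. Near $I_j$, the function $v$ thus equals $\max(g,g\circ\sigma_j)$ in the covering coordinate, and is subharmonic. Hence $v$ meets the assumptions of Step 1.

The map $w(\cdot)$ preserves the lengths of curves. By Lemma 6 and the term $l=0$ of $g$,

$$
\operatorname{dist}_{\mathbb D}(0,w(\infty))\le\ln\tau,\qquad v(\infty)\ge\ln\frac{\tau+1}{\tau-1}\ge\frac2\tau. \tag{16}
$$

**Step 3: the short sides.** Seen from $w_l$, the arc $C_j$ subtends the angle $\omega_{lj}=|\gamma^{-l}C_j|$. The maximum on $S_j$ of the $l$-th term of $g$ is $\psi(\omega_{lj})$, where $\psi(\omega)=\ln\tan\frac{\pi+\omega}4$.

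For each point of the fundamental domain, $0$ is a nearest point of the orbit. So $\omega_{lj}\le\omega_{0j}\le\pi/2$ for short $j$. The $H$-images of the short arcs have disjoint interiors, and $\sigma_0$ preserves arc length. Hence $\sum_l\sum_{j\text{ short}}\omega_{lj}\le\pi$. Since $\psi$ is convex and $\psi(0)=0$,

$$
\sum_{j\text{ short}}\sup_{I_j}v\le2\psi(\pi/2)=2\ln(1+\sqrt2). \tag{17}
$$

**Step 4: the remaining side.** Write $\mathbb D/\langle\gamma\rangle$ conformally as a cylinder $0<t<T\le\infty$, $\phi\in\mathbb R/2\pi\mathbb Z$, with $S_0$ at $\phi=0$ and $S_*$ at $\phi=\pi$. Let the pole be $(t',0)$, and let $w(\infty)$ be $(t'',0)$.

The function $g(t,\phi)$ is even in $\phi$. It is nonincreasing for $\phi\in[0,\pi]$, by the maximum principle applied to $g(t,\phi)-g(t,2\phi_0-\phi)$ on $\phi_0-\pi<\phi<\phi_0$, for $0<\phi_0<\pi$. Its mean $\bar g(t)$ over $\phi$ therefore satisfies $g(t,\pi)\le\bar g(t)\le g(t,0)$.

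This mean equals $\min(t,t')\,(1-\max(t,t')/T)$, which is largest at $t'$. On each side of $t'$ it agrees with an affine function of $t$ that is positive and harmonic on the whole cylinder. Lemma 5(ii) and (16) give

$$
\sup_{I_*}v\le\bar g(t')\le\tau\,\bar g(t'')\le\tau\,v(\infty). \tag{18}
$$

By (15), (17) and (18), we have $(n-\tau)v(\infty)\le\ln(12/E)$. Now (16) gives $E\le12e^{2-2n/\tau}\le89e^{-2n/\tau}$. ∎

**Theorem 3.** Let $S$ and $S'$ be nonempty sets of nodes at distance $\ell$ in a connected undirected graph. For every weighting and every protocol (1), with any number of taps,

$$
\tau\ge\frac{2(\ell-1)}{\ln\big(89N/\sqrt{|S||S'|}\big)}. \tag{19}
$$

Consequently, uniformly over all connected undirected graphs as $N\to\infty$,

$$
\frac{2(D-1)}{\ln(89N)}\ \le\ \tau^*(\mathcal G)\ \le\ D(\log N)^{O(\log\log N)}. \tag{20}
$$

*Proof.* Since $\tau\ge1$, we may assume $\ell\ge3$ and $\tau<\infty$. We use the polynomial argument for diameters [23]. Take $f$ from Lemma 7 with $n=\ell-1$. Then $\mathbf 1_S^Tf(L)\mathbf 1_{S'}=0$, while $\|f(L)-\mathbf 1\mathbf 1^T/N\|\le89e^{-2n/\tau}$. It follows that

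$$
|S||S'|/N\le89e^{-2n/\tau}\sqrt{|S||S'|},
$$

which is (19). Taking two nodes at distance $D$ and using Theorem 2(ii) gives (20). ∎

**Remark 4.** The logarithm on the left of (20) is necessary, because bounded-degree expanders have $D=\Theta(\log N)$ and $\tau_0^*=O(1)$. On paths and square grids, (19) gives $\tau^*=\Omega(D)$.

It remains to decide whether the factor on the right of (20) is necessary. For this we measure how many nodes move together at a given frequency $s>0$. Define

$$
\mu_v(s)=\min\{\|x\|^2+x^TLx/s:\ x_v=1\},\qquad \mu(s)=\max_v\mu_v(s).
$$

By truncation, the minimizer has entries in $[0,1]$. The definition also gives

$$
1\le\mu(t')\le\mu(t)\le(t'/t)\,\mu(t')\qquad(0<t\le t'). \tag{21}
$$

**Lemma 8.** For any weighting of a tree in which each node has at most three neighbours, the following hold.

(i) $\mu(\lambda_N)\le2$ and $\mu(\lambda_2)\ge N/4$.

(ii) If $0<t<t'$ and $(t,t')$ contains no eigenvalue, then $\mu(t)\le10^8\mu(t')^4$.

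*Proof.* (i) The indicator of $v$ gives $\mu_v(\lambda_N)\le1+d_v/\lambda_N\le2$.

Let $c$ be a centroid. Deleting row and column $c$ from $L$ leaves one diagonal block for each component of the tree minus $c$. By interlacing, at most one block has an eigenvalue below $\lambda_2$. Discard that component, if there is one. The remaining nodes, including $c$, form a set $X$ with $|X|\ge N/2$. If $x_c=1$, then $\sum_{u\in X}(1-x_u)^2\le x^TLx/\lambda_2$. Summing $1\le2x_u^2+2(1-x_u)^2$ over $X$ gives $|X|\le2\mu_c(\lambda_2)$.

(ii) Scale the weights so that $t'=1$, and put $n=\mu(1)$. By (21), we may assume $t<10^{-8}n^{-3}$. Delete all edges of weight below $\eta=1/(1800n)$, and let $L'$ be the Laplacian of the resulting forest. Since $L-L'$ is positive semidefinite with norm at most $6\eta<1/2$, the matrix $L'$ has no eigenvalue in $(t,1/2)$.

We claim that each component of the forest has at most $150n$ nodes. Suppose one is larger. Root it at a leaf, so that every node has at most two children. Take a lowest node with at least $74n$ descendants, counting itself, and let $X$ be their set. Then $74n\le|X|\le149n$, so this node has a parent $v$.

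Let $L'_X$ be the principal submatrix on $X$. For $x$ supported on $X$, summing along the path from $u\in X$ to $v$ gives $x_u^2\le|X|\,x^TL'x/\eta$. Thus all eigenvalues of $L'_X$ are at least $\eta/|X|^2>t$.

Let $c$ be a centroid of $X$. The set $X\setminus\{c\}$ has at most three components, so two of them, $Y_1$ and $Y_2$, have at least $(|X|-2)/4\ge18n$ nodes each. Let $x$ be the entrywise maximum of the minimizers for $\mu_v(1)$ and $\mu_c(1)$. Then $x_v=x_c=1$ and $\|x\|^2+x^TLx\le2n$.

Let $y_i$ equal $\mathbf 1-x$ on $Y_i$ and zero elsewhere. Every forest edge leaving $Y_i$ ends at $v$ or $c$, so

$$
y_i^TL'y_i\le2n,\qquad \|y_i\|^2\ge(\sqrt{18n}-\sqrt{2n})^2=8n.
$$

No edge joins $Y_1$ to $Y_2$. Hence $L'_X$ has two eigenvalues in $(t,1/4]$, counting multiplicity. But $L'_X$ is a diagonal block of $L'$ with row and column $v$ deleted. By interlacing, $L'$ has an eigenvalue in $(t,1/4]$. This contradiction proves the claim.

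Each component $C$ therefore satisfies $\mathbf 1_C^TL\mathbf 1_C\le3\eta|C|\le1/4$. Let $x$ be the projection of $\mathbf 1_C$ onto the eigenspaces of $L$ with eigenvalues at most $t$. All other eigenvalues are at least $1$, so $\|\mathbf 1_C-x\|^2\le1/4$, and $x_u\ge1/2$ for $u\in C$. The test vector $x/x_u$ gives $\mu_u(t)\le8\|x\|^2\le1200n$, which proves (ii). ∎

**Theorem 4.** There is an absolute constant $N_0$ such that every tree with $N\ge N_0$ nodes and maximum degree at most three satisfies

$$
\tau^*\ge(\ln N)^{\frac15\ln\ln N}.
$$

On complete binary trees, $\tau^*=(\log N)^{\Theta(\log\log N)}$.

*Proof.* Fix a weighting and a protocol, and put $J=\lfloor\log_{10}\ln(N/4)\rfloor$. For $2\le j\le J$, let $b_j$ be the largest nonzero eigenvalue with $\ln\mu(b_j)\ge10^j$. By Lemma 8(i), it exists and is smaller than $\lambda_N$. Applying Lemma 8(ii) to $b_j$ and the next larger eigenvalue gives $\ln\mu(b_j)\le4\cdot10^j+19\le5\cdot10^j$. By (21),

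$$
b_j/b_{j+1}\ge\mu(b_{j+1})/\mu(b_j)\ge\exp(5\cdot10^j)\qquad(2\le j<J). \tag{22}
$$

We apply Lemma 6 to $K=\{b_2,\dots,b_J\}$ in the coordinate $y=(\lambda-b_J)/(1-\lambda/b_2)$. The omitted points become $0$, $\infty$, and points $y_j\in[b_j/2,2b_j]$ for $3\le j<J$. The points $\lambda=0$ and $\lambda=\infty$ become $-b_J$ and $-b_2$.

By (22), the annuli

$$
e^{-10^j}y_j<|y|<y_j\qquad(3\le j<J)
$$

are disjoint, and each separates $-b_J$ from $-b_2$. Our domain is contained in $\mathbb C\setminus\{0,y_j\}$. By Lemma 5(i) and (iii), crossing the $j$-th annulus requires hyperbolic length at least $\int_0^{10^j}du/(5+u)$. Therefore

$$
\ln\tau\ge\sum_{j=3}^{J-1}\ln\frac{10^j}5=\frac{(\ln\ln N)^2}{2\ln10}-O(\ln\ln N).
$$

Since $2\ln10<5$, the first claim follows. A complete binary tree has $D\le2\log_2N$, so Theorem 2(ii) gives the second. ∎

## V. Numerical Example

The constants in Theorem 2 are large, and we have not optimized them. The following example, evaluated from closed formulas, shows the same mechanism at moderate sizes.

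**Example 1.** Join two complete graphs with $n$ nodes each by one edge. If this bridge has weight $a$, then $\lambda_N\ge2a$ and $\lambda_2\le2a/n$, whatever the other weights are. Lemma 3 gives $\tau_M^*\ge n^{1/(M+1)}$.

Give the bridge weight $1/2$ and all other edges weight $1/n$. The distinct nonzero eigenvalues are $1$ and $1\pm\sqrt{1-1/n}$. Put $\kappa=\lambda_N/\lambda_2$, and define $s_0,s_1>0$ by $\kappa s_0^4=4(1+s_0^2)$ and $s_1^4=4(1+s_1^2)$. With $r$ and $s$ as in (8), let $p(z,\lambda)$ be the monic multiple of

$$
(z+r)^4\big[(\lambda_N-\lambda)s^4+4(\lambda-\lambda_2)(1+s^2)\big].
$$

At the three eigenvalues, the bracket is proportional to $s^4$, $(s^2+2)^2$ and $s^2+1$. This three-tap protocol therefore has rate $r$, and

$$
\tau=\sqrt{(1+\sqrt2)\big(\sqrt{1+\kappa}-1\big)}.
$$

**Table I.** Time constants on two complete graphs joined by an edge

| | $n=10^2$ | $n=10^4$ | $n=10^6$ |
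|---|---|---|---|
| One tap, lower bound for all weights | 10 | 100 | 1000 |
| Three taps, the design above | 6.8 | 21.9 | 69.5 |
| Three taps, lower bound for all weights | 3.16 | 10 | 31.6 |

## VI. Conclusion

This paper has determined the jointly optimal time constant of weights and memory on every connected undirected network, up to a factor $N^{o(1)}$. A recursive decomposition into stars clusters the Laplacian spectrum, and an explicit protocol then attains $D(\log N)^{O(\log\log N)}$. No protocol of the form (1) improves on the order $D/\log N$, and complete binary trees require an overhead of the stated form. The construction needs a spanning tree and weights of very different sizes. Its behaviour under noise and link failures has not been studied here.
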